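# Optimal density estimators for convolutions with a singular component, and Fourier restriction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the density of the sum of two independent random vectors from a sample of $n$ pairs. The first vector has a density in a Sobolev ball of order $s>0$. The second has an arbitrary compactly supported distribution. For every such distribution we find the order of the minimax mean integrated squared error, and its exact asymptotic value whenever the parametric rate is unattainable. One estimator attains both, without knowledge of the distribution or the ball. The rates are governed by Fourier restriction estimates. Suppose the second vector has a density bounded by 2 with respect to a distribution $\mu$. If $\mu$ is uniform on the circle, the minimax risk has the exact order $n^{-1}(n\log n)^{1/(2s+2)}$, and the logarithm comes from Besicovitch sets. If $\mu$ is uniform on the sphere in $\mathbb R^d$, the risk is $n^{-1+1/(2s+d)+o(1)}$ for all $s$ if and only if the restriction conjecture holds in its local form. Convolution estimators with nonrandom kernels lose a power of $n$ whenever $\mu*\mu$ has larger correlation dimension than $\mu$.

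## 1 Introduction

Consider two independent random vectors $X$ and $Y$ in $\mathbb R^d$, where $X$ has a density $f$ and $Y$ has a compactly supported distribution $G$. Their sum has the density

$$h(z)=\int f(z-y)\,G(dy).$$

The data are independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. The usual way to exploit the independence of $X$ and $Y$ is the kernel convolution estimator

$$\hat h_K(z)=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^nK(z-X_i-Y_j),\tag{1.1}$$

in which we have absorbed the bandwidth into $K$. Müller, Schick and Wefelmeyer (2016) show that for finitely supported $G$ on the line it has the rate of an ordinary kernel estimator, with a smaller variance. They contrast this with the case of two densities, where it can have the parametric rate. This leaves open how much independence can gain for a general $G$, and whether (1.1) realizes the gain.

We answer both questions for integrated squared error. Let $\psi$ be the characteristic function of $G$, and let $f$ range over a Sobolev ball of order $s$ and radius $L$. In Section 2 we show that the minimax risk has the order

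$$P_n(G)=\inf_{\kappa>0}\Big\{L^2\kappa^2+\frac1n\int\big(|\psi(\xi)|-\kappa(1+|\xi|)^s\big)_+^2\,d\xi\Big\}.\tag{1.2}$$

Unless $G$ has a square-integrable density, the minimax risk is $(1+o(1))P_n(G)$. The lower bounds hold even if $G$ is known, and our estimator attains them without using $G$, $s$ or $L$.

By (1.2), the frequencies worth estimating are those at which $|\psi|$ is large. They may fill only a small part of a ball. How far the Fourier transform of a singular measure can concentrate on a small set is the subject of restriction theory. In Section 3 we show that the minimax exponents, as functions of $s$, and the exponents in the restriction estimates determine each other.

For example, let $Y$ be a unit step in the plane whose direction has an unknown density, at most twice the uniform one, and let $s=2$. The best power of $n$ obtainable from (1.1) with a nonrandom $K$ is $n^{-4/5}$. The minimax risk has the exact order

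$$n^{-5/6}(\log n)^{1/6}.$$

In Section 4 we return to finitely supported $G$. Here the optimal constant depends on the arithmetic structure of the support, and (1.1) with a rescaled fixed kernel does not attain it.

Parametric rates for convolutions of densities are due to Frees (1994), Schick and Wefelmeyer (2004) and (2007), and Giné and Mason (2007). Schick and Wefelmeyer (2009) find slower rates for certain unbounded densities. Chesneau, Comte and Navarro (2013) study adaptive estimation of convolution powers of a density under integrated squared error. Chen and Gao (2025) obtain the squared error rate $n^{-2s/(2s+d-m)}$ for the integral of a Hölder function over an $m$-dimensional submanifold. A single value $h(z)$ is such an integral when $G$ is a known surface measure. Their rate depends on the submanifold only through its dimension, whereas ours distinguishes a circle from a segment.

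For constant $Y$, formula (1.2) reduces to the bound of Pinsker (1980), which was carried over to densities by Efroimovich and Pinsker (1982) and Golubev (1992). Our lower bound uses Pinsker's prior variances and the van Trees method; see Gill and Levit (1995). Our upper bound uses Stein shrinkage on slowly growing blocks, as in Cavalier and Tsybakov (2001) and Rigollet (2006). The difference is that our blocks are cut out by the sample of the other summand.

Section 5 contains all proofs. We write $B_R$ for the closed ball of radius $R$ about the origin and $|A|$ for the volume of $A$. The relation $u\asymp v$ means that $u/v$ is bounded away from zero and infinity.

## 2 Main result

Set $\mathcal Fu(\xi)=\int e^{2\pi i\xi\cdot x}u(x)\,dx$, and likewise for measures. Write $\varphi=\mathcal Ff$ and $\psi=\mathcal FG$, and denote their empirical versions by

$$\hat\varphi(\xi)=\frac1n\sum_{j=1}^ne^{2\pi i\xi\cdot X_j},\qquad \hat\psi(\xi)=\frac1n\sum_{j=1}^ne^{2\pi i\xi\cdot Y_j}.$$

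Fix $s,L>0$. The weight $a(\xi)=(1+|\xi|)^s$ satisfies $a(\xi+\eta)\le a(\xi)a(\eta)$. Let $\mathcal W$ be the set of probability densities $f$ with $\|a\varphi\|_2\le L$. Throughout, $n\ge3$, and $G$ is supported in $B_D$ for some fixed $D\ge1$. In this section and its proofs, $c$ and $C$ are positive constants that depend only on $d,s,L,D$ unless stated otherwise.

For an estimator $\tilde h$ and a nonempty family $\mathcal G$ of distributions on $B_D$, set

$$\mathcal R_n(\tilde h,G)=\sup_{f\in\mathcal W}E\|\tilde h-h\|_2^2,\qquad \mathcal R_n(\mathcal G)=\inf_{\tilde h}\sup_{G\in\mathcal G}\mathcal R_n(\tilde h,G).$$

Thus $\mathcal R_n(G)=\mathcal R_n(\{G\})$ is the minimax risk when $G$ is known. For bounded measurable $u$ define $\rho_n(u)\ge 0$ by

$$\rho_n(u)^2=\inf_{\kappa>0}\Big\{L^2\kappa^2+\frac1n\int(|u|-\kappa a)_+^2\Big\}.$$

This is a $K$-functional in the sense of interpolation theory, and $P_n(G)=\rho_n(\psi)^2$. Part (d) of the first lemma explains why $G$ need not be known.

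**Lemma 1.** *(a) The functional $\rho_n$ is a seminorm and is nondecreasing in $|u|$. It satisfies $\rho_n(u)\le L\|u/a\|_\infty$, and $\rho_n(|u|*W)\le\|aW\|_1\rho_n(u)$ if $W\ge0$ and $aW$ is integrable.*

*(b) For every bounded measurable set $A$,*

$$\rho_n(u)^2\ge\frac{\int_A|u|^2}{n+L^{-2}\int_Aa^2}.$$

*(c) We have $P_n(G)\ge c/n$ and $nP_n(G)\to\|\psi\|_2^2\in(0,\infty]$.*

*(d) We have $E\rho_n(\hat\psi-\psi)^2\le C/n$.*

For a measurable set $A$ with $0<|A|<\infty$ and for $0<\varepsilon\le1$, consider the Stein estimator

$$\tilde\varphi=\Big(1-\frac{(1+\varepsilon)|A|}{n\int_A|\hat\varphi|^2}\Big)_+\hat\varphi\quad\text{on }A.\tag{2.1}$$

The next lemma requires nothing of the shape of $A$, and it allows $f$ to be unbounded.

**Lemma 2.** *Let $\|f\|_2\le L$. Then*

$$E\int_A|\tilde\varphi-\varphi|^2\le(1+C\varepsilon)\min_{0\le\lambda\le1}\Big\{(1-\lambda)^2\int_A|\varphi|^2+\lambda^2\frac{|A|}n\Big\}+\frac{C|A|}n\exp\Big(-c\varepsilon^2\sqrt{\min(|A|,n)}\Big).$$

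We now construct the estimator. Set

$$\hat I=\int_{B_{\log n}}|\hat\psi|^2,\qquad\hat\varepsilon=\frac1{\log(e+\hat I)},\qquad\gamma=1+\hat\varepsilon.$$

Let $\Omega$ be the ball of radius $n^{\log n}$ about the origin, and form the level sets

$$\Omega_l=\{\xi\in\Omega:\gamma^{-l-1}<|\hat\psi(\xi)|\le\gamma^{-l}\},\qquad l=0,1,\dots.$$

Moving outward, cut each $\Omega_l$ of positive volume by spheres about the origin into blocks $A_{l0},A_{l1},\dots$ of volumes $1,\gamma,\gamma^2,\dots$. The last block may be smaller than prescribed. Define $\tilde\varphi$ on each block by (2.1) with $\varepsilon=\hat\varepsilon$, and set $\tilde\varphi=0$ elsewhere. Our estimator is

$$\hat h=\mathcal F^{-1}(\tilde\varphi\hat\psi).$$

It is real-valued because the blocks are symmetric. It depends on the data alone.

**Proposition 1.** *We have*

$$\mathcal R_n(\hat h,G)^{1/2}\le(1+CE\hat\varepsilon)^{1/2}P_n(G)^{1/2}+Cn^{-1/2}.$$

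**Proposition 2.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $n$ and $G$, such that*

$$\mathcal R_n(G)\ge(1-\varepsilon)P_n(G)-C_\varepsilon/n.$$

*Moreover, $\mathcal R_n(G)\ge cP_n(G)$. There is also a radius $D_0$, depending only on $d,s,L,D$, such that for every estimator the supremum of $E\|\tilde h-h\|_1$ over the $f\in\mathcal W$ supported in $B_{D_0}$ is at least $cP_n(G)^{1/2}$.*

The two propositions combine to give the main result.

**Theorem 1.** *Let $d\ge1$ and $s,L>0$, and let $G$ and the members of $\mathcal G$ be arbitrary distributions on $B_D$.*

*(a) For all $n\ge3$,*

$$cP_n(G)\le\mathcal R_n(G)\le\mathcal R_n(\hat h,G)\le CP_n(G).$$

*Hence $\mathcal R_n(\mathcal G)\asymp\sup_{G\in\mathcal G}P_n(G)$, and $\hat h$ attains this order for every $\mathcal G$.*

*(b) We have $\mathcal R_n(G)=O(1/n)$ if and only if $G$ has a square-integrable density. For every other $G$,*

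$$\mathcal R_n(\hat h,G)\sim\mathcal R_n(G)\sim P_n(G).$$

*(c) Fix $D'\ge D_0$. Over $G\in\mathcal G$ and the $f\in\mathcal W$ supported in $B_{D'}$, the minimax $L_1$-risk has the order $\mathcal R_n(\mathcal G)^{1/2}$. It is attained by the restriction of $\hat h$ to $B_{D+D'}$.*

By part (c), the square roots of the minimax rates below are also the minimax rates in total variation for such compactly supported $f$.

## 3 Rates and Fourier restriction

For a family $\mathcal G$ define the minimax exponent

$$\theta(s)=\liminf_{n\to\infty}\frac{-\log\mathcal R_n(\mathcal G)}{\log n}.$$

This is the supremum of the $\theta$ with $\mathcal R_n(\mathcal G)=O(n^{-\theta})$. Define also

$$\beta(p)=\limsup_{R\to\infty}\frac1{\log R}\log\sup_{G\in\mathcal G}\int_{B_R}|\psi|^p,\qquad p\ge2.$$

**Theorem 2.** *Let $\mathcal G$ be a nonempty family of distributions on $B_D$. Then $\beta$ is continuous, convex and nonincreasing, with values in $[0,d]$. For every $s>0$ we have $\theta(s)=2/p_s$, where $p_s$ is the unique solution of*

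$$\beta(p)=s(p-2).$$

*Conversely, $\beta(p)=(p-2)\inf\{s>0:\theta(s)\ge2/p\}$ for $p>2$.*

For a single $G$ the result can be expressed through the Fourier spectrum of Fraser (2024),

$$\dim_{\rm F}^\theta G=\sup\Big\{t\ge 0:\int|\psi(\xi)|^{2/\theta}|\xi|^{t/\theta-d}\,d\xi<\infty\Big\},$$

with $\sup\emptyset=0$. Summation over dyadic shells gives $\min(\dim_{\rm F}^\theta G,d\theta)=\theta(d-\beta(2/\theta))$. The classical exponent $2s/(2s+d)$ is therefore replaced by the solution of

$$\theta=\frac{2s+\min(\dim_{\rm F}^\theta G,\,d\theta)}{2s+d}.$$

Now fix a distribution $\mu$ on $B_D$, and let $\mathcal G(\mu)$ be the family of all distributions $G\le2\mu$. The lower correlation dimension of $\mu$ is

$$\dim\mu=\liminf_{r\to0}\frac{\log(\mu\times\mu)\{|x-y|\le r\}}{\log r}.$$

**Lemma 3.** *(a) For every seminorm $N$ on the complex measures on $B_D$,*

$$\frac12\sup_{G\in\mathcal G(\mu)}N(G)\le\sup_{|g|\le1}N(g\mu)\le10\sup_{G\in\mathcal G(\mu)}N(G),$$

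*where $g$ ranges over complex measurable functions.*

*(b) For $G\in\mathcal G(\mu)$ and $p\in\{2,4\}$ we have $\int_{B_R}|\psi|^p\le C\int_{B_R}|\mathcal F\mu|^p$. The family $\mathcal G(\mu)$ has $\beta(2)=d-\dim\mu$ and $\beta(4)=d-\dim(\mu*\mu)$.*

By part (a), $\beta(p)/p$ is the infimum of the exponents $t$ for which the local adjoint restriction estimate

$$\|\mathcal F(g\mu)\|_{L_p(B_R)}\le C_tR^t\|g\|_\infty,\qquad R\ge1,\tag{3.1}$$

holds. Finding the minimax exponents for $\mathcal G(\mu)$ is thus the same problem as finding the best exponents in (3.1).

The central example is the uniform distribution $\sigma$ on the unit sphere in $\mathbb R^d$, $d\ge2$. Stein's *restriction conjecture*, in its local form, asserts (3.1) for $\mu=\sigma$, $p=2d/(d-1)$ and all $t>0$; see Tao (2003). A *Kakeya set* is a compact set that contains a unit segment in every direction. Besicovitch showed that such a set can have volume zero.

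**Theorem 3.** *Let $d\ge2$ and $\mathcal G=\mathcal G(\sigma)$.*

*(a) For every $s>0$,*

$$\mathcal R_n(\mathcal G)\ge c\,\frac{(n\log n)^{1/(2s+d)}}n.$$

*For $d=2$ this is the exact order of $\mathcal R_n(\mathcal G)$.*

*(b) The relation*

$$\mathcal R_n(\mathcal G)=n^{-(2s+d-1)/(2s+d)+o(1)}\tag{3.2}$$

*holds for all $s>0$ if and only if the local restriction conjecture holds in $\mathbb R^d$.*

*(c) If (3.2) holds for one $s>0$, then every Kakeya set in $\mathbb R^d$ has Minkowski dimension $d$.*

Recent preprints give the bound $\|\mathcal F(g\sigma)\|_p\le C_p\|g\|_\infty$ for all $p>2d/(d-1)$. See OpenAI (2026) for $d=3$, and Chung (2026, Theorem 1.1), which builds on further work of OpenAI, for all $d\ge3$. This bound implies the local conjecture by Hölder's inequality. Granting it, (3.2) holds in every dimension. None of our proofs uses these preprints, and we do not determine the factor $n^{o(1)}$ for $d\ge3$.

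We next compare $\hat h$ with (1.1). Define $\theta_{\rm ker}(s)$ like $\theta(s)$, but with the infimum in $\mathcal R_n(\mathcal G)$ restricted to the estimators $\hat h_K$ with nonrandom $K\in L_2$. The function $K$ may depend on $n,s,L$ and $\mu$.

**Theorem 4.** *Let $\mathcal G=\mathcal G(\mu)$ and $s>0$. Then*

$$\theta_{\rm ker}(s)\le\frac{2s}{2s+d-\dim\mu}\le\theta(s).$$

*The first inequality is an equality if $s\ge d/2$. The second is an equality if and only if $\dim(\mu*\mu)=\dim\mu$.*

The last condition holds if $\mu$ is discrete or has a square-integrable density. This explains why the deficiency in rate does not appear in these two familiar cases. It also holds for the uniform distribution on a segment. It fails for spheres, where $\dim\sigma=d-1$ and $\dim(\sigma*\sigma)=d$. It fails for every Ahlfors regular distribution on the line with dimension strictly between 0 and 1, such as the Cantor distribution; see Dyatlov and Zahl (2016) and Rossi and Shmerkin (2020, Corollary 1.2). The convexity argument behind the condition parallels Corollary 6.3 of Fraser (2024).

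## 4 Discrete components

Suppose $Y$ takes the values $t$ in a finite set $T$ with probabilities $p_t>0$. Then $\psi$ is almost periodic, and the means

$$m_q=\lim_{R\to\infty}\frac1{|B_R|}\int_{B_R}\Big|\sum_{t\in T}p_te^{2\pi i\xi\cdot t}\Big|^q\,d\xi$$

exist. In particular, $m_2=\sum_tp_t^2$. In our normalization, Pinsker's constant is

$$\Pi=\min_{\kappa>0}\{L^2\kappa^2+c_0\kappa^{-d/s}\},\qquad c_0=\int(1-|x|^s)_+^2\,dx.$$

**Theorem 5.** *Let $G$ have finite support $T$, and set $\theta=2s/(2s+d)$. Then*

$$\lim_{n\to\infty}n^\theta\mathcal R_n(G)=\lim_{n\to\infty}n^\theta\mathcal R_n(\hat h,G)=\Pi\,m_{2+d/s}^\theta.$$

*For a fixed real $K\in L_1\cap L_2$ and $K_b=b^{-d}K(\cdot/b)$ with $b=n^{-1/(2s+d)}$,*

$$\liminf_{n\to\infty}n^\theta\mathcal R_n(\hat h_{K_b},G)\ge\Pi\,m_2^\theta.$$

*If $T$ has more than one point, then $m_{2+d/s}<m_2$.*

For example, let $Y$ be uniform on $N$ points of the line. The kernel convolution estimator reduces Pinsker's constant at best by the factor $N^{-2s/(2s+1)}$. If $T$ is an arithmetic progression, then $\psi$ is a normalized Dirichlet kernel and $m_q\asymp1/N$ for $q\ge2$, so this factor has the optimal order. If the points are rationally independent, the Kronecker–Weyl theorem and Khintchine's inequality give $m_q\asymp N^{-q/2}$. The optimal factor then has the order $1/N$, and the relative efficiency of the kernel convolution estimator tends to zero as $N$ grows.

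## 5 Proofs

**Proof of Lemma 1.** We can write

$$\rho_n(u)^2=\inf\{L^2\kappa^2+\|v\|_2^2/n:\ \kappa>0,\ v\ge0,\ |u|\le v+\kappa a\}.$$

This gives (a), the last assertion by Young's inequality and the bound $a*W\le\|aW\|_1a$.

For any pair $(\kappa,v)$ in the display, the Cauchy–Schwarz inequality yields

$$\|u\mathbf 1_A\|_2^2\le(\|v\|_2+\kappa\|a\mathbf 1_A\|_2)^2\le\Big(\frac{\|v\|_2^2}n+L^2\kappa^2\Big)\Big(n+\frac{\|a\mathbf 1_A\|_2^2}{L^2}\Big).$$

This is (b).

Since $|\psi|\ge1/2$ on $B_{1/(4\pi D)}$, part (b) gives $P_n(G)\ge c/n$. It also gives $\liminf nP_n(G)\ge\int_{B_R}|\psi|^2$ for every $R$. Letting $\kappa\to0$ in (1.2) shows $nP_n(G)\le\|\psi\|_2^2$. This proves (c).

For (d), let $\Delta=\hat\psi-\psi$ and fix $q>\max(2,d,d/s)$. At each point, $\Delta$ and $\nabla\Delta$ are averages of independent, centered, uniformly bounded variables. Their $q$-th absolute moments are therefore at most $Cn^{-q/2}$. We have $|\nabla(1/a)|\le s/a$ almost everywhere. The Sobolev embedding theorem gives

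$$E\|\Delta/a\|_\infty^q\le C\int E(|\Delta|^q+|\nabla\Delta|^q)\,a^{-q}\le Cn^{-q/2}.$$

Now apply (a). ∎

**Proof of Lemma 2.** We use the following form of the inequality of Talagrand (1996); see also Giné and Nickl (2016, Section 3.3). Let $V$ be a sum of independent centered random elements of a separable real Hilbert space, each of norm at most $U$. Let $v=\sup_{\|u\|=1}E\langle V,u\rangle^2$. Then, with universal constants,

$$P\big(\big|\|V\|-E\|V\|\big|>x\big)\le C\exp\Big(-\frac{cx^2}{v+UE\|V\|+Ux}\Big).\tag{5.1}$$

Regard the complex space $L_2(A)$ as a real Hilbert space. Set

$$\nu^2=|A|/n,\qquad V=(\hat\varphi-\varphi)/\nu,\qquad w=\|V\|^2,\qquad\tau=\|\varphi\|/\nu.$$

Let $z=\langle V,\varphi\rangle/\|\varphi\|$, with $z=0$ if $\tau=0$. Write $\gamma=1+\varepsilon$ and

$$y=\|\hat\varphi\|^2/\nu^2=\tau^2+2\tau z+w,\qquad\ell=\|\tilde\varphi-\varphi\|^2/\nu^2.$$

The minimum in the lemma equals $\nu^2\tau^2/(1+\tau^2)$.

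Let $H$ be the event that $|w-1|\le\varepsilon/4$ and $|z|\le\varepsilon/4$. On $H$ we have $y\ge(1-\varepsilon/2)(1+\tau^2)$. If $y\le\gamma$, then $\ell=\tau^2$ and $1+\tau^2\le1+3\varepsilon$. If $y>\gamma$, then $2\tau^2+z^2>3\varepsilon/4$, so that $\tau^2\ge\varepsilon/4$ and $|z|\le\tau/2$. In this case, expanding the square gives

$$y\ell=w\tau^2+2\tau z(w-\gamma)+(w-\gamma)^2\le(1+C\varepsilon)\tau^2.$$

In both cases, $\ell\le(1+C\varepsilon)\tau^2/(1+\tau^2)$ on $H$.

We always have $\|\tilde\varphi-\hat\varphi\|\le\nu\sqrt\gamma$, and hence $\ell\le2w+4$. With $m=\min(|A|,n)$, it remains to show

$$E[(1+w)\mathbf 1_{H^c}]\le C\exp(-c\varepsilon^2\sqrt m).\tag{5.2}$$

Since $Ew=1-\|\varphi\|^2/|A|\le1$, we may assume that $\varepsilon^2\sqrt m$ exceeds a large constant.

The $n$ summands of $V$ have norm at most $2/\sqrt n$. For a unit vector $u$, the function $g(x)=\int_Ae^{2\pi i\xi\cdot x}\bar u(\xi)\,d\xi$ satisfies $\|g\|_2=1$ and $\|g\|_\infty\le|A|^{1/2}$. Therefore

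$$E\langle V,u\rangle^2\le\frac{E|g(X)|^2}{|A|}\le\frac{\|f\|_2\|g\|_2\|g\|_\infty}{|A|}\le L|A|^{-1/2}.$$

The right side of (5.1) is thus at most $C\exp(-c\sqrt m\min(x,x^2))$. By Bernstein's inequality, the same bound holds for $P(|z|>x)$.

Integration gives $Ew^2\le C$ and $\operatorname{Var}\|V\|\le C/\sqrt m$. As $1-L^2/m\le Ew\le1$, it follows that $|E\|V\|-1|\le C/\sqrt m\le\varepsilon/24$. Taking $x=\varepsilon/24$ we obtain $P(H^c)\le C\exp(-c\varepsilon^2\sqrt m)$. The Cauchy–Schwarz inequality now gives (5.2). ∎

**Proof of Proposition 1.** Condition on $Y_1,\dots,Y_n$. This fixes $\hat\psi$, $\hat\varepsilon$ and the blocks, and leaves the law of the $X_j$ unchanged. Fix $\kappa>0$. On $\Omega_l$ set $\lambda=(1-\gamma^{l+1}\kappa a)_+$. This function is nonincreasing in $|\xi|$ and satisfies

$$\gamma^{-l}(1-\lambda)\le\gamma\kappa a,\qquad\gamma^{-l}\lambda\le\gamma(|\hat\psi|-\kappa a)_+.\tag{5.3}$$

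Apply Lemma 2 to $A_{lj}$, and bound the minimum by its value at $\lambda_j=\sup_{A_{lj}}\lambda$. We have $\lambda_0^2|A_{l0}|\le1$, and $\lambda_j^2|A_{lj}|\le\gamma\int_{A_{l,j-1}}\lambda^2$ for $j\ge1$. The sum over $j$ of the minima is therefore at most

$$\int_{\Omega_l}(1-\lambda)^2|\varphi|^2+\frac\gamma n\int_{\Omega_l}\lambda^2+\frac1n.$$

For the remainder terms use $x\exp(-c\hat\varepsilon^2\sqrt x)\le C\hat\varepsilon^{-8}\min(1,1/x)$. Their sum over $j$ is at most

$$\frac Cn\Big(\hat\varepsilon^{-9}+|\Omega|\exp(-c\hat\varepsilon^2\sqrt n)\Big)\le\frac{C\hat\varepsilon^{-9}}n,$$

because $1/\hat\varepsilon\le\log(e+C\log^dn)$.

Multiply these bounds by $\gamma^{-2l}$ and sum over $l$, using (5.3) and $\sum_l\gamma^{-2l}\le C/\hat\varepsilon$. Frequencies outside $\Omega$ contribute at most $L^2n^{-2s\log n}\le C/n$. Taking the infimum over $\kappa$, we obtain

$$E\big(\|(\tilde\varphi-\varphi)\hat\psi\|_2^2\mid Y_1,\dots,Y_n\big)\le(1+C\hat\varepsilon)\rho_n(\hat\psi)^2+C\hat\varepsilon^{-10}/n.$$

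The definition of $\hat\varepsilon$ gives $\hat\varepsilon^{-10}\le C(1+\hat\varepsilon\hat I)$, and Lemma 1(b) gives $\hat I\le Cn\rho_n(\hat\psi)^2$. After enlarging $C$, the right side is thus at most $(1+C\hat\varepsilon)\rho_n(\hat\psi)^2+C/n$.

Finally,

$$\mathcal F(\hat h-h)=(\tilde\varphi-\varphi)\hat\psi+\varphi(\hat\psi-\psi),\qquad E\|\varphi(\hat\psi-\psi)\|_2^2\le L^2/n.$$

Since $\rho_n(\hat\psi)\le\rho_n(\psi)+\rho_n(\hat\psi-\psi)$ and $\hat\varepsilon\le1$, the assertion follows from Plancherel's theorem, Minkowski's inequality and Lemma 1(d). ∎

**Proof of Proposition 2.** Fix $0<\varepsilon\le1/20$. We choose a large $M$ and then a small $\delta$, both independent of $n$ and $G$.

*Step 1: a parametric family.* Mollifying the indicator of the unit cube gives a smooth, compactly supported $\chi$ with $0\le\chi\le1$ and $\sum_{z\in\mathbb Z^d}\chi(\cdot+z)=1$, which equals 1 on a cube of volume greater than $1-\varepsilon$. Let $f_0=M^{-d}\chi(\cdot/M)$ and $\varphi_0=\mathcal Ff_0$. Let $Q$ be the set of $x$ such that $f_0=M^{-d}$ on $x+B_D$. We have $M^d\|a\varphi_0\|_2^2\to\|\chi\|_2^2<1$ as $M\to\infty$. Hence, for large $M$,

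$$|Q|\ge(1-\varepsilon)M^d,\qquad\|a\varphi_0\|_2^2\le M^{-d}\le\varepsilon^2L^2.$$

For $k\in\Lambda=M^{-1}\mathbb Z^d\setminus\{0\}$ let $e_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$. These functions are centered and orthonormal under $f_0$. Call a finitely supported family $\tau_k=\tau_{-k}\ge0$ *admissible* if

$$\max_ka(k)\tau_k\le\delta,\qquad M^{-d}\sum_ka(k)^2\tau_k^2\le(1-3\varepsilon)^2L^2.$$

For a real vector $\zeta$ indexed by the support of $\tau$, set

$$U_\zeta=\sum_k\tau_k\zeta_ke_k,\qquad f_\zeta=f_0(1+U_\zeta).$$

Introduce the norms $N_1(\zeta)=\|U_\zeta\|_\infty$ and $N_2(\zeta)=\|a\mathcal F(f_0U_\zeta)\|_2/L$. If $N_1\le\varepsilon$ and $N_2\le1-\varepsilon$, then $f_\zeta\in\mathcal W$.

*Step 2: a prior on $\mathcal W$.* In this step constants may depend on $\chi$ and $M$. First let $\zeta$ be standard normal, with density $\phi$. Write $U_\zeta(x)=\sum_ku_ke^{2\pi ik\cdot x}$. Then $|u_k|^2=\tau_k^2(\zeta_k^2+\zeta_{-k}^2)/2$ and $Eu_k\bar u_l=\tau_k^2\mathbf 1[k=l]$. Moreover,

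$$\mathcal F(f_0U_\zeta)=\sum_ku_k\varphi_0(\cdot+k),\qquad a(\xi)|\varphi_0(\xi+k)|\le a(k)\,(a|\varphi_0|)(\xi+k).$$

It follows that $EN_2^2\le(1-3\varepsilon)^2$. Since $a|\varphi_0|$ decreases rapidly, the Cauchy–Schwarz inequality with the weights $(a|\varphi_0|)(\xi+k)$ also gives

$$N_2(\zeta)^2\le C\sum_ka(k)^2|u_k|^2\le C\delta^2|\zeta|^2.$$

The Gaussian Poincaré inequality then yields $\operatorname{Var}N_2\le C\delta^2$.

Let $\Sigma=\sum_ka(k)\tau_k^2$. For every $R$ we have $\Sigma\le\delta^2\#(\Lambda\cap B_R)+M^dL^2R^{-s}$. Thus $\Sigma\to0$ as $\delta\to0$, uniformly over admissible families. Clearly $N_1(\zeta)\le(2\Sigma)^{1/2}|\zeta|$. On the torus of period $M$, the supremum of $|U_\zeta|$ is bounded by a multiple of its $L_q$-Sobolev norm of order $s/2$, if $q>\max(2,2d/s)$. The derivative of this order is Gaussian at each point, with variance at most $C\Sigma$. Hence $EN_1\le C\Sigma^{1/2}$.

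Now set

$$J=\min\Big\{1,\ \Big(2-\frac{2N_1}\varepsilon\Big)_+,\ \Big(\frac{1-\varepsilon-N_2}\varepsilon\Big)_+\Big\},\qquad\pi=\frac{J^2\phi}{\int J^2\phi}.$$

The prior density $\pi$ has compact support, on which $f_\zeta\in\mathcal W$ and $|U_\zeta|\le\varepsilon$. By the preceding bounds, $\int J^2\phi\to1$ and $\operatorname{Lip}J\to0$ as $\delta\to0$, uniformly over admissible families. We may thus fix $\delta$ so that, for all directions $v$,

$$4\int(\partial_v\sqrt\pi)^2\le\frac{(1+2\operatorname{Lip}J)^2|v|^2}{\int J^2\phi}\le\frac{|v|^2}{1-\varepsilon}.$$

The Fisher information of $X_1,\dots,X_n$ in the direction $v$ is $n\int f_0U_v^2/(1+U_\zeta)$. The joint density $p$ of $(\zeta,X_1,\dots,X_n)$ under the prior $\pi$ therefore satisfies

$$\int\frac{(\partial_vp)^2}p\le\frac1{1-\varepsilon}\sum_k(1+n\tau_k^2)v_k^2.\tag{5.4}$$

*Step 3: the Bayes risk.* The $Y_j$ are independent of $(\zeta,X_1,\dots,X_n)$, so we may condition on them. For $x\in Q$ we have $h(x)=M^{-d}(1+g\cdot\zeta)$ with $g_k=\tau_k(e_k*G)(x)$. Note that $g_k^2+g_{-k}^2=2\tau_k^2|\psi(k)|^2$. Take $v_k=g_k/(1+n\tau_k^2)$. Then

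$$g\cdot v=S:=\sum_k\frac{|\psi(k)|^2\tau_k^2}{1+n\tau_k^2},$$

and the right side of (5.4) is $S/(1-\varepsilon)$. We may assume $S>0$.

Let $\Delta$ be $g\cdot\zeta$ minus any estimator of it, and let $q$ be the density of $\Delta$. Translating $p$ by $tv/S$ in the variable $\zeta$ translates $q$ by $t$. Fisher information does not increase under measurable maps. Hence $q$ is absolutely continuous, with Fisher information $I(q)\le1/((1-\varepsilon)S)$.

We have $E\Delta^2\ge1/I(q)$, which is the van Trees inequality. We also have $\sup q\le\frac12\int|q'|\le\frac12I(q)^{1/2}$ and $E|\Delta|\ge1/(4\sup q)$. Integrating over $x\in Q$ bounds the Bayes risks of every estimator:

$$E\|\tilde h-h\|_2^2\ge(1-\varepsilon)^2M^{-d}S,\qquad E\|\tilde h-h\|_1\ge\tfrac12(1-\varepsilon)^{3/2}S^{1/2}.\tag{5.5}$$

*Step 4: choice of $\tau$.* For $\kappa\ge\kappa_0=1/(2\delta\sqrt n)$ define $t_k\ge0$ by

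$$t_k^2=\frac1n\Big(\frac{|\psi(k)|}{\kappa a(k)}-1\Big)_+.$$

Then $a(k)^2t_k^2\le1/(4n\kappa^2)\le\delta^2$. Take the smallest $\kappa\ge\kappa_0$ with $M^{-d}\sum_ka(k)^2t_k^2\le L^2$. By continuity, either equality holds or $\kappa=\kappa_0$. The family $\tau_k=(1-3\varepsilon)t_k$ is admissible. The identity

$$\frac{|\psi(k)|^2t_k^2}{1+nt_k^2}=\kappa^2a(k)^2t_k^2+\frac1n(|\psi(k)|-\kappa a(k))_+^2$$

gives $M^{-d}S\ge(1-3\varepsilon)^2(H-L^2\kappa_0^2)$, where

$$H=L^2\kappa^2+\frac1{nM^d}\sum_{k\in\Lambda}(|\psi(k)|-\kappa a(k))_+^2.$$

To compare $H$ with $P_n(G)$, let $\psi_M$ equal $\psi(k)$ on the cube of side $1/M$ centered at $k\in\Lambda\cup\{0\}$. For large $M$ we have $a(k)\le(1+\varepsilon)a(\xi)$ on this cube. Hence

$$\rho_n(\psi_M)^2\le(1+\varepsilon)^2H+1/n.$$

Let $w$ be the Fourier transform of a smooth, compactly supported function that equals 1 on $B_D$. Then $\psi=\psi*w$. Consequently $|\psi-\psi_M|\le M^{-1}|\psi|*W$, with the rapidly decreasing function $W(\xi)=\sqrt d\,\sup_{|\eta-\xi|\le\sqrt d}|\nabla w(\eta)|$. By Lemma 1(a), $\rho_n(\psi_M)\ge(1-\varepsilon)\rho_n(\psi)$ once $M\ge\|aW\|_1/\varepsilon$. Altogether,

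$$M^{-d}S\ge(1-10\varepsilon)P_n(G)-C_\varepsilon/n.\tag{5.6}$$

Since $\varepsilon$ is arbitrary, (5.5) and (5.6) prove the first assertion.

For the others, fix $\varepsilon=1/20$ and take $M\ge4\pi D$. A second admissible family has $\tau_k=c/\sqrt n$ at two opposite points of $\Lambda$ of length $1/M$, and vanishes elsewhere. It gives $S\ge c'/n$ for some $c'>0$. In view of (5.6), one of the two families has $S\ge cP_n(G)$. Apply (5.5) to it, and choose $D_0$ so that $B_{D_0}$ contains the support of $f_0$. ∎

**Proof of Theorem 1.** Part (a) follows from Propositions 1 and 2 and the bound $P_n(G)\ge c/n$.

The first statement of (b) follows from (a), Lemma 1(c) and Plancherel's theorem. If $\psi\notin L_2$, then $nP_n(G)\to\infty$. Also $\hat I\to\infty$ in probability, since $\int_{B_R}|\hat\psi|^2\to\int_{B_R}|\psi|^2$ in probability for each $R$. Thus $E\hat\varepsilon\to0$, and the two propositions give the second statement.

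Part (c) follows from Proposition 2 and the Cauchy–Schwarz inequality on $B_{D+D'}$, which contains the support of $h$. ∎

In the remaining proofs, constants may depend on all fixed quantities.

**Proof of Theorem 2.** We have $|\psi|\le1$, and $|\psi|\ge1/2$ on a fixed ball. Hence $\beta$ is nonincreasing with values in $[0,d]$. Hölder's inequality shows that it is convex and that

$$\beta(p)\ge\frac p2\,\beta(2)-d\Big(\frac p2-1\Big).\tag{5.7}$$

Thus $\beta$ is continuous on $[2,\infty)$. The solution $p_s$ therefore exists and is unique, and $p\ge p_s$ is equivalent to $\beta(p)\le s(p-2)$.

Let $p>p_s$. Then $\beta(p)<s(p-2)$, and summation over dyadic shells gives $\sup_{G\in\mathcal G}\int|\psi|^pa^{2-p}<\infty$. The inequality

$$(x-y)_+^2\le x^py^{2-p},\qquad x\ge0,\ y>0,\tag{5.8}$$

shows that $P_n(G)\le L^2\kappa^2+C\kappa^{2-p}/n$. With $\kappa=n^{-1/p}$, Theorem 1 yields $\theta(s)\ge2/p$. Hence $\theta(s)\ge2/p_s$.

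Conversely, $\theta(s)\le1$ by Lemma 1(c). Suppose that $\sup_GP_n(G)=O(n^{-2/p})$ for some $p\ge2$. Then, with $\kappa_n=Cn^{-1/p}$,

$$\sup_G\int(|\psi|-\kappa_na)_+^2\le Cn^{1-2/p}.$$

Where $|\psi|>2\kappa_na$, the integrand is at least $|\psi|^2/4$. Since $\kappa_{n+1}\ge\kappa_n/2$, we obtain

$$\sup_G\int_{\{|\psi|>\kappa a\}}|\psi|^2\le C\kappa^{2-p},\qquad0<\kappa\le1.$$

Use this with $\kappa=u(1+R)^{-s}$. For $q>p$ it gives

$$\int_{B_R}|\psi|^q=(q-2)\int_0^1u^{q-3}\int_{B_R\cap\{|\psi|>u\}}|\psi|^2\,d\xi\,du\le C(1+R)^{s(p-2)}.$$

Hence $\beta(q)\le s(p-2)$. Letting $q\downarrow p$ shows $p\ge p_s$. Therefore $\theta(s)=2/p_s$.

The inversion formula follows because $\theta(s)\ge2/p$ is now equivalent to $\beta(p)\le s(p-2)$. ∎

**Proof of Lemma 3.** The first inequality in (a) is clear. For real $g$ with $|g|\le1$, the distribution $G=(1+(g-\int g\,d\mu)/2)\mu$ belongs to $\mathcal G(\mu)$, and

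$$g\mu=2G+\Big(\int g\,d\mu-2\Big)\mu.$$

Applying this to real and imaginary parts gives the second inequality.

For a distribution $\nu$ let $\Gamma_\nu(r)=(\nu\times\nu)\{|x-y|\le r\}$. This is comparable to $\sum_I\nu(I)^2$, where $I$ runs through a grid of cubes of side $r$. Hence $\Gamma_\nu(2r)\le C\Gamma_\nu(r)$.

Let $w$ be the convolution square of a nonzero, nonnegative, even, smooth function with compact support. Then $w$ and $\mathcal Fw$ are nonnegative, and positive near the origin. Use the identity

$$\int u(\xi/R)|\mathcal F\nu(\xi)|^2\,d\xi=R^d\iint\mathcal Fu(R(x-y))\,\nu(dx)\,\nu(dy)$$

with $u=w$ and with $u=\mathcal Fw$. This gives the standard relation

$$\int_{B_R}|\mathcal F\nu|^2\asymp R^d\,\Gamma_\nu(1/R),$$

with constants depending only on $d$. Part (b) follows, since $G\le2\mu$ and $G*G\le4\mu*\mu$. ∎

**Proof of Theorem 3.** Let $E$ be a Kakeya set and $E_\delta$ its $\delta$-neighborhood, $0<\delta<1$. Set $R=\delta^{-2}$. We first show

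$$\mathcal R_n(\mathcal G)\ge\frac{cR}{n+R^{2s+d}|E_\delta|},\tag{5.9}$$

where $c$ does not depend on $n$ or $\delta$. We use the familiar wave packet construction that goes back to Fefferman (1971).

Choose at least $c\delta^{1-d}$ disjoint caps $S_j$ of the sphere, with centers $\omega_j$ and Euclidean radius $\delta/12$. For each $j$, the set $A=RE_\delta$ contains a tube

$$T_j=\{\xi_j+t\omega_j+\eta:\ |t|\le R/2,\ |\eta|<1/\delta\}.$$

For unit vectors $y$ we have $\omega_j\cdot(y-\omega_j)=-|y-\omega_j|^2/2$. Hence $|(\xi-\xi_j)\cdot(y-\omega_j)|\le1/6$ for $\xi\in T_j$ and $y\in S_j$. The function $g_j(y)=e^{-2\pi i\xi_j\cdot y}\mathbf 1_{S_j}(y)$ therefore satisfies $|\mathcal F(g_j\sigma)|\ge\sigma(S_j)/2$ on $T_j$.

Averaging over signs, we find $g=\sum_j\pm g_j$ with $|g|\le1$ and

$$\int_A|\mathcal F(g\sigma)|^2\ge\frac14\sum_j|T_j|\,\sigma(S_j)^2\ge c\,\delta^{1-d}\cdot R\delta^{1-d}\cdot\delta^{2d-2}=cR.$$

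Also $\int_Aa^2\le CR^{2s+d}|E_\delta|$. Now (5.9) follows from Lemma 1(b), Lemma 3(a) with $N=\rho_n\circ\mathcal F$, and Theorem 1.

(a) Keich (1999) shows that there is a planar Kakeya set with $|E_\delta|\le C/\log(1/\delta)$. Its product with $[-1,1]^{d-2}$ is a Kakeya set in $\mathbb R^d$ with the same property. Taking $R^{2s+d}=n\log n$ in (5.9) gives the lower bound.

Let $d=2$. Then $|\mathcal F\sigma(\xi)|\le C(1+|\xi|)^{-1/2}$. By Lemma 3(b), uniformly in $G\in\mathcal G$ and $R\ge2$,

$$\int_{B_R}|\psi|^2\le CR,\qquad\int_{B_R}|\psi|^4\le C\log R.$$

Use the first bound inside $B_R$. On the dyadic shells outside $B_R$, use the second bound and (5.8) with $p=4$. This yields

$$P_n(G)\le L^2\kappa^2+\frac Cn\big(R+\kappa^{-2}R^{-2s}\log R\big).$$

With $R^{2s+2}=n\log n$ and $\kappa^2=R/n$, the right side is at most $CR/n$. Theorem 1 gives the upper bound.

(b) In view of (a), relation (3.2) is equivalent to $\theta(s)=(2s+d-1)/(2s+d)$. Let $\ell(p)=d-p(d-1)/2$ and $p^*=2d/(d-1)$. We have $\beta(2)=1=\ell(2)$ by Lemma 3(b), and $\beta\ge\ell$ by (5.7).

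The equation $\ell(p)=s(p-2)$ has the solution $p=2(2s+d)/(2s+d-1)$. It runs through $(2,p^*)$ as $s$ runs through $(0,\infty)$. By Theorem 2, (3.2) thus holds for all $s$ if and only if $\beta=\ell$ on $(2,p^*)$. By continuity and convexity, this is equivalent to $\beta(p^*)=0$. By Lemma 3(a), the latter is the local restriction conjecture.

(c) Suppose a Kakeya set $E$ has lower Minkowski dimension less than $d$. Then $|E_\delta|\le\delta^{2t}=R^{-t}$ for some $0<t<1$ along a sequence $\delta\to0$. Taking $n=\lceil R^{2s+d-t}\rceil$ in (5.9) gives $\theta(s)\le1-1/(2s+d-t)$. This contradicts (3.2). ∎

**Proof of Theorem 4.** By Lemma 3(b), the middle term in the theorem is $2/q$ with $q=2+\beta(2)/s$. Since $\beta$ is nonincreasing, $p_s\le q$, with equality if and only if $\beta(q)=\beta(2)$.

A convex nonincreasing function on $[2,\infty)$ that is constant on a nondegenerate initial interval is constant throughout. Also, $\beta$ is constant if $\beta(2)=0$. Hence $p_s=q$ if and only if $\beta(4)=\beta(2)$. By Lemma 3(b), this proves the assertions about $\theta(s)$.

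Let $k=\mathcal FK$. Then $\mathcal F\hat h_K=k\hat\varphi\hat\psi$, and independence gives

$$E\|\hat h_K-h\|_2^2=\|(1-k)\varphi\psi\|_2^2+\int|k|^2\operatorname{Var}(\hat\varphi\hat\psi),\tag{5.10}$$

where

$$\frac{(1-|\varphi|^2)|\psi|^2}n\le\operatorname{Var}(\hat\varphi\hat\psi)\le\frac{|\psi|^2+|\varphi|^2}n+\frac1{n^2}.$$

For $k=\mathbf 1_{B_R}$, the maximal risk is at most $C(R^{-2s}+R^{\beta(2)+o(1)}/n+R^d/n^2)$. Take $R=n^{1/(2s+\beta(2))}$. If $s\ge d/2$, then $R^d\le n$, and so $\theta_{\rm ker}(s)\ge2/q$.

It remains to prove $\theta_{\rm ker}(s)\le2/q$ for all $s$. This follows from $\theta(s)\le1$ if $\beta(2)=0$, so assume $\beta(2)>0$. Let $K$ be arbitrary, and let $t^2$ be the maximal risk of $\hat h_K$ over $\mathcal W\times\mathcal G(\mu)$.

Choose a centered normal density $f_0$, with transform $\varphi_0$, so widely spread that $\|a\varphi_0\|_2\le L/2$. For $u(x)=\cos(2\pi\eta\cdot x)$ or $u(x)=\sin(2\pi\eta\cdot x)$, the density

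$$f_0\Big(1+\frac{u-\int uf_0}{2a(\eta)}\Big)$$

belongs to $\mathcal W$. Hence $f_0(x)e^{-2\pi i\eta\cdot x}$ is a linear combination of three members of $\mathcal W$, with coefficients bounded by $Ca(\eta)$. The bias term in (5.10) and Lemma 3(a) therefore give

$$\|(1-k)\,\varphi_0(\cdot-\eta)\,\mathcal F\mu(\cdot-\eta)\|_2\le Ct\,a(\eta).$$

Choose $0<r\le1$ with $|\varphi_0\mathcal F\mu|\ge1/2$ on $B_r$, and let $R\ge2$. If $t\le c_1R^{-s}$ for a sufficiently small constant $c_1$, it follows that

$$\int_{\eta+B_r}|k|^2\ge c\qquad\text{for all }\eta\in B_R.\tag{5.11}$$

The variance term in (5.10) at $f=f_0$, again with Lemma 3(a), gives

$$\int_{|\xi|\ge1}|k(\xi)|^2\,|\mathcal F\mu(\xi-\zeta)|^2\,d\xi\le Cnt^2\qquad\text{for all }\zeta\in\mathbb R^d.$$

Integrate this over $\zeta\in B_r$. Either (5.11) applies or $t>c_1R^{-s}$. In both cases,

$$t^2\ge c\min\Big\{R^{-2s},\ \frac1n\int_{B_R\setminus B_2}|\mathcal F\mu|^2\Big\},$$

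with $c$ independent of $K$, $n$ and $R$. By Lemma 3(b), the integral is $R^{\beta(2)+o(1)}$ along a sequence $R\to\infty$. Taking $n=\lceil R^{2s+\beta(2)}\rceil$ along this sequence proves $\theta_{\rm ker}(s)\le2/q$. ∎

**Proof of Theorem 5.** The substitution $\xi=\kappa^{-1/s}x$ gives

$$\kappa^{d/s}\int(|\psi|-\kappa a)_+^2=\int_{B_1}\big(|\psi(\kappa^{-1/s}x)|-(\kappa^{1/s}+|x|)^s\big)_+^2\,dx.$$

Every continuous function of $\psi$ is almost periodic, so its averages over large dilates of any fixed cube converge to its mean. Cover $B_1$ by a grid of small cubes and use uniform continuity. As $\kappa\to0$, the right side then converges to the mean over $\xi$ of

$$\int(|\psi(\xi)|-|x|^s)_+^2\,dx=c_0|\psi(\xi)|^{2+d/s}.$$

Since $P_n(G)\to0$, only small $\kappa$ matter in (1.2). Hence

$$P_n(G)\sim\min_{\kappa>0}\{L^2\kappa^2+c_0m_{2+d/s}\kappa^{-d/s}/n\}=\Pi\,(m_{2+d/s}/n)^\theta.$$

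Theorem 1(b) gives the first assertion.

Now apply (5.10) with $k(b\,\cdot)$ in place of $k$, where $k=\mathcal FK$ is bounded and continuous. By the Riemann–Lebesgue lemma, $\int|k(x)|^2|\psi(x/b)|^2\,dx\to m_2\|k\|_2^2$. The variance term is thus at least $n^{-\theta}(m_2\|k\|_2^2+o(1))$, uniformly in $f\in\mathcal W$.

For the bias, fix $x_0\ne0$. The almost periods of $\psi$ of any given accuracy are relatively dense. We can therefore choose $\eta_n$ with $b\eta_n\to x_0$ and $\|\psi(\cdot+\eta_n)-\psi\|_\infty\to0$.

Let $f_0$ be a centered isotropic normal density with $L_0=L-\|a\varphi_0\|_2>0$, and set $u_n(x)=f_0(x)\sin(2\pi\eta_n\cdot x)$. The transform $\mathcal Fu_n$ consists of two Gaussian bumps at $\pm\eta_n$. Hence

$$\|a\mathcal Fu_n\|_2^2\sim\tfrac12|\eta_n|^{2s}\|\varphi_0\|_2^2,\qquad\|(1-k(b\,\cdot))\psi\mathcal Fu_n\|_2^2\to\tfrac12|1-k(x_0)|^2\|\psi\varphi_0\|_2^2.$$

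For large $n$, both functions $f_0\pm L_0u_n/\|a\mathcal Fu_n\|_2$ belong to $\mathcal W$. For one of them the squared bias is at least

$$n^{-\theta}\Big(L_0^2\,\frac{|1-k(x_0)|^2}{|x_0|^{2s}}\,\frac{\|\psi\varphi_0\|_2^2}{\|\varphi_0\|_2^2}+o(1)\Big).$$

As the variance of $f_0$ grows, $L_0\to L$ and the last quotient tends to 1. With $\kappa=\sup_{x\ne0}|1-k(x)|/|x|^s$ we conclude that

$$\liminf_{n\to\infty}n^\theta\mathcal R_n(\hat h_{K_b},G)\ge L^2\kappa^2+m_2\|k\|_2^2.$$

We may assume $\kappa<\infty$. Then $|k(x)|\ge(1-\kappa|x|^s)_+$, so that $\|k\|_2^2\ge c_0\kappa^{-d/s}$. The right side is therefore at least $\Pi m_2^\theta$.

Finally, suppose $T$ has more than one point. Then $|\psi|$ takes values strictly between 0 and 1. The almost periodic function $|\psi|^2-|\psi|^{2+d/s}$ is nonnegative and not identically zero, so its mean is positive. ∎

## References

[1] Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* **10**, 247–282.

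[2] Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

[3] Chesneau, C., Comte, F. and Navarro, F. (2013). Fast nonparametric estimation for convolutions of densities. *Canad. J. Statist.* **41**, 617–636.

[4] Chung, P. (2026). The sharp Fourier extension estimate for the sphere. arXiv:2611.11060.

[5] Dyatlov, S. and Zahl, J. (2016). Spectral gaps, additive energy, and a fractal uncertainty principle. *Geom. Funct. Anal.* **26**, 1011–1094.

[6] Efroimovich, S. Yu. and Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* **18**, 175–189.

[7] Fefferman, C. (1971). The multiplier problem for the ball. *Ann. of Math.* **94**, 330–336.

[8] Fraser, J. M. (2024). The Fourier spectrum and sumset type problems. *Math. Ann.* **390**, 3891–3930.

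[9] Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89**, 517–525.

[10] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

[11] Giné, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* **35**, 1105–1145.

[12] Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press.

[13] Golubev, G. K. (1992). Nonparametric estimation of smooth probability densities in $L_2$. *Problems Inform. Transmission* **28**, 44–54.

[14] Keich, U. (1999). On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$. *Bull. London Math. Soc.* **31**, 213–221.

[15] Müller, U. U., Schick, A. and Wefelmeyer, W. (2016). Density estimators for the convolution of discrete and continuous random variables. *Ann. I.S.U.P.*

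[16] OpenAI (2026). Elliptic capacity propagation and Fourier restriction to the sphere. Preprint, github.com/openai/math.

[17] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120–133.

[18] Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method. *Bernoulli* **12**, 351–370.

[19] Rossi, E. and Shmerkin, P. (2020). On measures that improve $L^q$ dimension under convolution. *Rev. Mat. Iberoam.* **36**, 2217–2236.

[20] Schick, A. and Wefelmeyer, W. (2004). Root $n$ consistent density estimators for sums of independent random variables. *J. Nonparametr. Statist.* **16**, 925–935.

[21] Schick, A. and Wefelmeyer, W. (2007). Root-$n$ consistent density estimators of convolutions in weighted $L_1$-norms. *J. Statist. Plann. Inference* **137**, 1765–1774.

[22] Schick, A. and Wefelmeyer, W. (2009). Convergence rates of density estimators for sums of powers of observations. *Metrika* **69**, 249–264.

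[23] Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126**, 505–563.

[24] Tao, T. (2003). Recent progress on the restriction conjecture. arXiv:math/0311181.
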